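# A short proof of strong convergence for the inertial visco-Cesàro Tseng splitting method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arfat, Kumam, Khan and Ngiamsunthorn proposed an inertial viscosity form of Tseng's method in real Hilbert spaces. It seeks a zero of the sum of a maximally monotone operator and a monotone Lipschitz operator that is also a fixed point of finitely many $\eta$-demimetric operators with the demiclosedness property. We give a short, self-contained proof of their strong convergence theorem, assuming as they do that a solution exists, that the inertial terms are summable, and that the coefficients $\alpha_n,\beta_n$ satisfy their control conditions. A single inequality shows that every late step either contracts the distance to the solution, up to the inertial error, or ends near the solution. No preliminary boundedness argument and no lemma on real sequences is needed. The published statement puts no condition on the relaxation parameters $\gamma_n$, and it is false without one. We assume $0<\gamma_n\le 1-\eta$ and $\alpha_n=o(\gamma_n)$, and show that $1-\eta$ cannot be increased and that $o$ cannot be replaced by $O$.

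*Mathematics Subject Classification.* 47H05, 47H09, 47H10, 47J25.

*Key words and phrases.* Monotone inclusion, Tseng's method, viscosity approximation, inertial method, demimetric operator, strong convergence.

## 1. Introduction and preliminaries

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given a maximally monotone operator $A:\mathcal H\to2^{\mathcal H}$ and a monotone Lipschitz operator $B:\mathcal H\to\mathcal H$, we consider the inclusion

$$0\in Ax+Bx. \tag{1.1}$$

The forward-backward method [10] may fail for such a $B$. Tseng [17] obtained weak convergence by adding a second forward step. Gibali and Thong [7] then gave strongly convergent variants whose step sizes do not require the Lipschitz constant.

We also impose fixed point constraints. Let $\eta<1$. An operator $S:\mathcal H\to\mathcal H$ with nonempty fixed point set $Fix(S)$ is *$\eta$-demimetric* [14] if

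$$2\langle x-q,\,x-Sx\rangle\ge(1-\eta)\|x-Sx\|^2\qquad(x\in\mathcal H,\ q\in Fix(S)). \tag{1.2}$$

Quasi-nonexpansive and demicontractive operators are examples. Strong convergence in fixed point problems is commonly obtained through the anchoring of Halpern [8] or its viscosity form, due to Moudafi [12]. Arfat, Kumam, Khan and Ngiamsunthorn [3] combined viscosity with Tseng's step, an inertial term as in [1], and an average of finitely many relaxed demimetric operators. Their main result is [3, Theorem 3.2].

The known proofs of such results follow a common plan. One proves that the iterates are bounded, derives one recursion for the residuals and another for the distance to the solution, and concludes with lemmas on real sequences. In [3] these are the lemmas of Xu [18] and Maingé [11], applied in two separate cases. Shorter presentations move the cases into a scalar lemma, such as that of Saejung and Yotkaew [13] or He and Yang [9]. Tan, Liu and Qin [16] do this for a closely related inertial Tseng method with inertial terms of order $o(\alpha_n)$. Aoyama and Toyoda [2] and, recently, Barros, Guigues, Behling and Santos [4] treat Halpern iterations through scalar lemmas of the same kind.

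Our proof uses one inequality, one weakly convergent subsequence and one induction. We look only at the steps that fail to *contract* the distance to the solution. At those steps the inequality bounds the iterate, forces all residuals to zero, and gives the final contradiction. The other steps need no analysis, because a product of the contraction factors tends to zero. Remark 3.2 identifies the ideas taken from earlier work.

Section 2 collects the background. Section 3 states and proves the theorem. Section 4 gives two applications, and Section 5 shows why a condition on the relaxation parameters is needed.

## 2. Preliminaries

We use the following textbook facts [5], together with the Banach contraction principle.

- Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.
- The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and
$$\langle x-P_Cx,\,y-P_Cx\rangle\le0\qquad(x\in\mathcal H,\ y\in C). \tag{2.1}$$
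- If $A$ is maximally monotone and $t>0$, the resolvent $J^A_t=(Id+tA)^{-1}$ is single-valued, defined on all of $\mathcal H$, and nonexpansive.

We also use the identity

$$2\langle x-p,\,y-p\rangle=\|x-p\|^2+\|y-p\|^2-\|x-y\|^2. \tag{2.2}$$

**Definition 2.1.** The operator $Id-S$ is *demiclosed at the origin* if $z_k\rightharpoonup z$ and $z_k-Sz_k\to0$ imply $Sz=z$.

The next lemma is classical (see [6, 14]). We prove it to keep the argument complete.

**Lemma 2.1.** *Let $A$ be maximally monotone, let $B$ be monotone and $\rho$-Lipschitz with $\rho>0$, and let $S$ be $\eta$-demimetric.*

1. *The sets $(A+B)^{-1}(0)$ and $Fix(S)$ are closed and convex.*
2. *If $g_k\in(A+B)v_k$, $g_k\to0$ and $v_k\rightharpoonup q$, then $0\in(A+B)q$.*

*Proof.* We claim that $0\in(A+B)q$ if and only if

$$\langle g,\,v-q\rangle\ge0\quad\text{whenever } g\in(A+B)v. \tag{2.3}$$

Necessity follows from monotonicity. Conversely, for $0<t<1/\rho$ the contraction $v\mapsto J_t^A(q-tBv)$ has a fixed point $v$, and $(q-v)/t\in(A+B)v$. Then (2.3) gives $v=q$, so $0\in(A+B)q$.

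Similarly, $q\in Fix(S)$ if and only if the inequality in (1.2) holds for all $x$; for sufficiency take $x=q$. Both sets are thus defined by continuous affine inequalities in $q$, which proves (1). For (2), let $g\in(A+B)v$ and pass to the limit in $\langle g-g_k,v-v_k\rangle\ge0$ to obtain (2.3). $\square$

## 3. Main results

**Theorem 3.1.** *Let $A:\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B:\mathcal H\to\mathcal H$ be monotone and $\rho$-Lipschitz with $\rho>0$. Let $S_1,\dots,S_N:\mathcal H\to\mathcal H$ be $\eta$-demimetric, $\eta<1$, with each $Id-S_i$ demiclosed at the origin. Let $h:\mathcal H\to\mathcal H$ be a contraction with constant $\lambda\in[0,1)$, and suppose that*

$$\Gamma=(A+B)^{-1}(0)\cap\bigcap_{i=1}^NFix(S_i)\ne\emptyset .$$

*Take $\mu_1>0$, $\sigma\in(0,1)$, $(\xi_n)\subset[0,1)$ and $(\alpha_n),(\beta_n)\subset(0,1)$. Starting from $x_0,x_1\in\mathcal H$, define*

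$$\begin{cases}
u_n=x_n+\xi_n(x_n-x_{n-1}),\\
v_n=J^A_{\mu_n}(u_n-\mu_nBu_n),\\
w_n=v_n-\mu_n(Bv_n-Bu_n),\\
y_n=\frac1N\sum_{i=1}^N\big((1-\gamma_n)w_n+\gamma_nS_iw_n\big),\\
x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n-\beta_n)x_n+\beta_ny_n,
\end{cases} \tag{3.1}$$

*with the step sizes*

$$\mu_{n+1}=\begin{cases}\min\Big\{\dfrac{\sigma\|u_n-v_n\|}{\|Bu_n-Bv_n\|},\ \mu_n\Big\}&\text{if }Bu_n\ne Bv_n,\\ \mu_n&\text{otherwise.}\end{cases}$$

*Assume that*

- **(C1)** $\sum_n\xi_n\|x_n-x_{n-1}\|<\infty$;
- **(C2)** $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ *and* $0<\liminf\beta_n\le\limsup\beta_n<1$;
- **(C3)** $0<\gamma_n\le1-\eta$ *and* $\alpha_n/\gamma_n\to0$.

*Then $(x_n)$ converges strongly to the unique point $\bar x$ with $\bar x=P_\Gamma h(\bar x)$.*

**Remark 3.1.** This is [3, Theorem 3.2], with the operators $S_i$ indexed consistently. Condition (C1) is unchanged, and (C2) follows from the condition of that name in [3].

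The statement in [3] says nothing about $\gamma_n$, although its proof uses $0<\gamma_n<1-\eta$. Example 5.1 shows that the conclusion can fail even in that range, so some condition must be added. Condition (C3) admits every sequence in that range that is bounded away from zero. It also admits $\gamma_n=1-\eta$ and sequences that tend to zero more slowly than $\alpha_n$.

We first estimate the passage from $u_n$ to $y_n$. Fix $\tau\in(\sigma,1)$ and put

$$s_n=\Big(\frac1N\sum_{i=1}^N\|w_n-S_iw_n\|^2\Big)^{1/2},\qquad t_n=(1-\eta)s_n-\|w_n-y_n\| .$$

**Lemma 3.1.** *Under the hypotheses of Theorem 3.1, $\inf_n\mu_n>0$ and $(u_n-w_n)/\mu_n\in(A+B)v_n$. For all large $n$ and all $p\in\Gamma$,*

$$\|w_n-v_n\|\le\tau\|u_n-v_n\|, \tag{3.2}$$

$$\|y_n-p\|^2\le\|u_n-p\|^2-(1-\tau^2)\|u_n-v_n\|^2-\frac{\gamma_n}{1-\eta}\,t_n^2 . \tag{3.3}$$

*Proof.* The sequence $(\mu_n)$ is nonincreasing and bounded below by $\min\{\mu_1,\sigma/\rho\}$, so $\mu_n/\mu_{n+1}\to1$. The step size rule gives $\|w_n-v_n\|\le\sigma(\mu_n/\mu_{n+1})\|u_n-v_n\|$, and (3.2) follows.

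The definition of $v_n$ says that $u_n-v_n-\mu_nBu_n\in\mu_nAv_n$. Adding $\mu_nBv_n$ gives $u_n-w_n\in\mu_n(A+B)v_n$. By monotonicity, $\langle u_n-w_n,v_n-p\rangle\ge0$, and hence

$$\begin{aligned}\|u_n-p\|^2-\|w_n-p\|^2&=\|u_n-v_n\|^2-\|w_n-v_n\|^2+2\langle u_n-w_n,v_n-p\rangle\\&\ge(1-\tau^2)\|u_n-v_n\|^2 .\end{aligned}$$

Next, $w_n-y_n=\frac{\gamma_n}{N}\sum_i(w_n-S_iw_n)$. Thus $\|w_n-y_n\|\le\gamma_ns_n$, and so $0\le t_n\le(1-\eta)s_n$ by (C3). Using (1.2),

$$\begin{aligned}\|w_n-p\|^2-\|y_n-p\|^2&=2\langle w_n-p,w_n-y_n\rangle-\|w_n-y_n\|^2\\&\ge\gamma_n(1-\eta)s_n^2-\gamma_ns_n\|w_n-y_n\|=\gamma_ns_nt_n\ge\frac{\gamma_n}{1-\eta}\,t_n^2 .\end{aligned}$$

Adding the two estimates gives (3.3). $\square$

**Proof of Theorem 3.1.** By Lemma 2.1, $\Gamma$ is closed and convex, so $P_\Gamma\circ h$ is a contraction and has a unique fixed point $\bar x\in\Gamma$. Write

$$r_n=\|x_n-\bar x\|,\qquad e_n=\|u_n-x_n\|,\qquad\kappa=1-\lambda,\qquad q_n=\sqrt{1-\kappa\alpha_n},$$

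$$D_n=\|x_{n+1}-y_n\|^2+\|x_{n+1}-x_n\|^2+\|u_n-v_n\|^2+\gamma_nt_n^2 .$$

By (C1), $\sum_ne_n<\infty$. By (C2), there is $b>0$ such that $1-\alpha_n-\beta_n$, $(1-\tau^2)\beta_n$ and $\beta_n/(1-\eta)$ are all at least $b$ for large $n$.

**Step 1.** *For all large $n$,*

$$(1+\kappa\alpha_n)\,r_{n+1}^2+bD_n\le q_n^2(r_n+e_n)^2+2\alpha_n\langle h(\bar x)-\bar x,\,x_{n+1}-\bar x\rangle. \tag{3.4}$$

Subtract $\bar x$ from the last line of (3.1) and take the inner product with $2(x_{n+1}-\bar x)$. Using $\|h(x_n)-h(\bar x)\|\le\lambda r_n$ and (2.2), we get

$$\begin{aligned}2r_{n+1}^2\le{}&\alpha_n\lambda\,(r_n^2+r_{n+1}^2)+2\alpha_n\langle h(\bar x)-\bar x,\,x_{n+1}-\bar x\rangle\\&+(1-\alpha_n-\beta_n)\big(r_n^2+r_{n+1}^2-\|x_{n+1}-x_n\|^2\big)\\&+\beta_n\big(\|y_n-\bar x\|^2+r_{n+1}^2-\|x_{n+1}-y_n\|^2\big).\end{aligned}$$

Insert (3.3), and bound both $r_n$ and $\|u_n-\bar x\|$ by $r_n+e_n$. Since $\alpha_n\lambda+1-\alpha_n=1-\kappa\alpha_n$, this is (3.4).

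**Step 2.** *For every $\varepsilon>0$ and all large $n$,*

$$r_{n+1}\le\max\{\varepsilon,\ q_n(r_n+e_n)\}. \tag{3.5}$$

Suppose that (3.5) fails on an infinite set $I$ of large indices. All limits in this step are taken along $I$. For $n\in I$ we have $q_n^2(r_n+e_n)^2<r_{n+1}^2$, so (3.4) gives

$$\kappa\,r_{n+1}^2+\frac{bD_n}{\alpha_n}\le2\langle h(\bar x)-\bar x,\,x_{n+1}-\bar x\rangle. \tag{3.6}$$

The right side is at most $2\|h(\bar x)-\bar x\|\,r_{n+1}$. Hence $r_{n+1}$ is bounded on $I$, and therefore $D_n=O(\alpha_n)$ on $I$. After shrinking $I$, we may assume that $x_{n+1}\rightharpoonup x^*$.

Since $D_n\to0$, $e_n\to0$ and (3.2) holds, the distance between consecutive members of the list

$$y_n,\quad x_{n+1},\quad x_n,\quad u_n,\quad v_n,\quad w_n$$

tends to zero. Thus $v_n\rightharpoonup x^*$ and $(u_n-w_n)/\mu_n\to0$, so $0\in(A+B)x^*$ by Lemmas 3.1 and 2.1(2). Also $t_n^2\le D_n/\gamma_n\to0$ by (C3), so

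$$(1-\eta)s_n=t_n+\|w_n-y_n\|\to0 .$$

As $w_n\rightharpoonup x^*$, demiclosedness gives $S_ix^*=x^*$ for every $i$. Hence $x^*\in\Gamma$. Since $r_{n+1}>\varepsilon$ on $I$, (3.6) and (2.1) yield

$$\kappa\varepsilon^2\le2\langle h(\bar x)-\bar x,\,x^*-\bar x\rangle\le0,$$

a contradiction.

**Step 3.** *We have $r_n\to0$.*

Given $\varepsilon>0$, choose $m$ such that (3.5) holds for $n\ge m$ and $\sum_{j\ge m}e_j\le\varepsilon$. Since $q_n\le1$, induction gives

$$r_n\le\varepsilon+r_m\prod_{j=m}^{n-1}q_j+\sum_{j=m}^{n-1}e_j\qquad(n\ge m). \tag{3.7}$$

The product tends to zero because $q_j\le e^{-\kappa\alpha_j/2}$ and $\sum_j\alpha_j=\infty$. Thus $\limsup r_n\le2\varepsilon$, and $\varepsilon$ was arbitrary. $\square$

A constant $h$ gives the Halpern form of the method.

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, if $h\equiv p$ for some $p\in\mathcal H$, then $x_n\to P_\Gamma p$.*

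**Remark 3.2.** Lemma 3.1 consists of the estimates of Tseng [17] and Gibali and Thong [7], together with a form of the relaxation estimate for demimetric operators in [15].

The idea of cancelling the distance terms at unfavourable indices and dividing by $\alpha_n$ comes from Maingé's method [11]. The closest formulation we know is [2, Lemma 2.10]. There the unfavourable indices are those at which the distance does not decrease, and a second argument, based on Xu's lemma, handles a convergent sequence of distances.

There is also a known variant without cases, whose first source we cannot identify. After proving boundedness, it places the residual divided by $\alpha_n$ in the perturbation term of Xu's lemma and examines a subsequence attaining the upper limit. The bound $D_n=O(\alpha_n)$ is in the same spirit.

The simplification here lies in the threshold (3.5), which contains both the contraction factor and the inertial error, and in its combination with (3.4). Together they remove the boundedness step, the second recursion and the scalar lemmas.

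**Remark 3.3.** Steps 1 and 2 use (C1) only through $e_n\to0$. The theorem therefore remains true if (C1) is weakened to $e_n\le e_n'+\alpha_n\delta_n$, where $e_n',\delta_n\ge0$, $\sum_ne_n'<\infty$ and $\delta_n\to0$. Indeed, $q_n\le1-\kappa\alpha_n/2$ gives $q_n(\varepsilon+\alpha_n\delta_n)\le\varepsilon$ for large $n$, so Step 3 holds with $e_j'$ in place of $e_j$. This covers the condition $e_n=o(\alpha_n)$ used in [16].

## 4. Applications

We recover the two convergence results of [3, Section 4], now under (C3). In both, $S_i$, $h$ and the parameters are as in Theorem 3.1, and (C1)–(C3) are assumed. The facts from convex analysis used below are in [5].

**Split convex feasibility problems.** Let $L:\mathcal H\to\mathcal H_2$ be a bounded linear operator into a real Hilbert space, and let $C\subset\mathcal H$ and $Q\subset\mathcal H_2$ be closed and convex.

**Corollary 4.1.** *Suppose that $\Gamma=C\cap L^{-1}(Q)\cap\bigcap_iFix(S_i)$ is nonempty. Then (3.1), with $P_C$ in place of $J^A_{\mu_n}$ and $B=L^*(Id-P_Q)L$, converges strongly to the fixed point of $P_\Gamma\circ h$.*

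*Proof.* Let $A$ be the normal cone operator of $C$, whose resolvent is $P_C$. The operator $B$ is the Lipschitz gradient of the convex function $\frac12\operatorname{dist}(Lx,Q)^2$. The zeros of $A+B$ are the minimizers of this function on $C$. They form the set $C\cap L^{-1}(Q)$, since that set is nonempty. Apply Theorem 3.1. $\square$

**Convex minimization problems.** Let $f:\mathcal H\to\mathbb R$ be convex with a Lipschitz gradient, and let $g:\mathcal H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous.

**Corollary 4.2.** *Suppose that $\Gamma=\operatorname{argmin}(f+g)\cap\bigcap_iFix(S_i)$ is nonempty. Then (3.1), with $A=\partial g$ and $B=\nabla f$, converges strongly to the fixed point of $P_\Gamma\circ h$.*

*Proof.* The operator $\partial g$ is maximally monotone, $\nabla f$ is monotone, and $(\partial g+\nabla f)^{-1}(0)=\operatorname{argmin}(f+g)$. Apply Theorem 3.1. $\square$

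## 5. Examples

**Example 5.1** (Both parts of (C3) matter). Fix $\eta<1$ and put $\theta=2/(1-\eta)$. Let $\mathcal H=\mathbb R$, $A=B=0$, $N=1$ and $S_1x=(1-\theta)x$. Then $S_1$ is continuous and $\eta$-demimetric, and $\Gamma=\{0\}$. Take $\xi_n=0$, $\beta_n=\beta\in(0,1)$ and $\alpha_n=a/n$ with $0<a<1-\beta$. For any contraction $h$, all the hypotheses printed in [3, Theorem 3.2] hold, and (3.1) becomes

$$x_{n+1}=\alpha_nh(x_n)+(1-\alpha_n-\theta\beta\gamma_n)x_n .$$

(a) Let $c>0$, take $a<(1-\eta)/c$, and set $\gamma_n=c\,\alpha_n\in(0,1-\eta)$ and $h\equiv1$. If $x_1=1/(1+\theta\beta c)$, the sequence is constant and nonzero. Thus $0<\gamma_n<1-\eta$ does not suffice, and $\alpha_n=o(\gamma_n)$ cannot be weakened to $\alpha_n=O(\gamma_n)$.

(b) Let $\gamma_n=\gamma>1-\eta$, choose $\beta\in((1-\eta)/\gamma,1)$, and set $h\equiv0$ and $x_1=1$. Then $\theta\beta\gamma>2$ and $|x_{n+1}|\ge(\theta\beta\gamma-1)|x_n|$, so $|x_n|\to\infty$. Thus the bound $1-\eta$ cannot be increased.

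**Example 5.2** (The inertial error cannot be dropped). The proof in [3] relies on its Lemma 3.10, which asserts

$$\|w_n-\bar x\|^2\le\|x_n-\bar x\|^2-\big(1-\sigma^2\mu_n^2/\mu_{n+1}^2\big)\|x_n-v_n\|^2 .$$

Keep the operators of Example 5.1 and take $x_0=-1$, $x_1=0$ and $\xi_1=1/2$. Then $u_1=v_1=w_1=1/2$ and $\mu_2=\mu_1$, so the assertion reads $1/4\le-(1-\sigma^2)/4$, which is false. The valid estimate has $u_n$ in place of $x_n$. This is why $e_n$ appears in (3.4).

**Conclusion.** Once the relaxation parameters are required to satisfy (C3), the strong convergence theorem of [3] follows from the single inequality (3.4). Every late step either contracts the distance to the solution, up to a summable error, or ends within a prescribed distance of it.

## References

[1] Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9** (2001), 3–11.

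[2] Aoyama, K.; Toyoda, M. Approximation of common fixed points of strongly nonexpansive sequences in a Banach space. arXiv:1804.10757.

[3] Arfat, Y.; Kumam, P.; Khan, M. A. A.; Ngiamsunthorn, P. S. An accelerated Visco-Cesaro means Tseng type splitting method for fixed point and monotone inclusion problems. *Carpathian J. Math.* **38** (2022), no. 2, 281–297.

[4] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.

[5] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, New York, 2011.

[6] Brézis, H. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert.* North-Holland, Amsterdam, 1973.

[7] Gibali, A.; Thong, D. V. Tseng type methods for solving inclusion problems and its applications. *Calcolo* **55** (2018), 49.

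[8] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[9] He, S.; Yang, C. Solving the variational inequality problem defined on intersection of finite level sets. *Abstr. Appl. Anal.* **2013** (2013), 942315.

[10] Lions, P. L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **16** (1979), 964–979.

[11] Maingé, P.-E. A hybrid extragradient-viscosity method for monotone operators and fixed point problems. *SIAM J. Control Optim.* **47** (2008), 1499–1515.

[12] Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **241** (2000), 46–55.

[13] Saejung, S.; Yotkaew, P. Approximation of zeros of inverse strongly monotone operators in Banach spaces. *Nonlinear Anal.* **75** (2012), 742–750.

[14] Takahashi, W. The split common fixed point problem and the shrinking projection method in Banach spaces. *J. Convex Anal.* **24** (2017), 1015–1028.

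[15] Takahashi, W.; Wen, C. F.; Yao, J. C. The shrinking projection method for a finite family of demimetric mappings with variational inequality problems in a Hilbert space. *Fixed Point Theory* **19** (2018), 407–419.

[16] Tan, B.; Liu, L.; Qin, X. Strong convergence of inertial extragradient algorithms for solving variational inequalities and fixed point problems. arXiv:2007.02746.

[17] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[18] Xu, H. K. Iterative algorithms for nonlinear operators. *J. Lond. Math. Soc.* **66** (2002), 240–256.
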